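\documentclass[12pt]{article}
\usepackage[left=30mm,top=25mm,right=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Accuracy Implies Sufficiency: The Posterior Mean as a Summary Statistic for Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

Approximate Bayesian computation (ABC) compares data sets through summary statistics, and a standard choice of summary is an estimate of the posterior mean. This choice was designed to give good point estimates, with no promise about the rest of the posterior. We show that an accurate posterior mean is nearly sufficient. For a smooth, naturally parameterised model with $n$ independent observations, the information lost by reducing the data to the posterior mean is at most a constant times $n\eps^4$, where $\eps$ is the error with which the parameter can be estimated from half of the data. The bound holds for every prior and in every dimension, and the posterior need not be close to normal. The whole posterior is therefore recovered whenever $\eps=o(n^{-1/4})$, and this threshold is sharp. Under a general smooth parameterisation the same threshold holds for most sample sizes, up to a logarithm, and it holds for all sample sizes if one further vector of estimates is added to the summary. We also bound the error of any calibrated approximation in terms of its excess quadratic loss. This gives guarantees for the full output of semi-automatic ABC that are uniform over priors. Examples include sparse regression, nonparametric regression and model choice.

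\section{Introduction}

\subsection{Background}

When a model can be simulated but its likelihood cannot be evaluated, ABC provides an approximate posterior. It retains those simulated parameter values whose data resemble the observed data, with resemblance judged through a vector of summary statistics. Ideally this vector would be short and approximately sufficient \citep{JM08}.

\citet{FP12} saw no general way to construct such a vector, and proposed a more modest aim. They asked only that the ABC posterior be \emph{calibrated}, so that its probabilities are correct under repeated sampling from the prior and the model, and \emph{accurate}, so that its mean has small quadratic loss. They obtained calibration by adding noise to the summary. They showed that accuracy is maximised by taking the posterior mean as the summary, and they estimated this mean by regression on simulated data. The method is called semi-automatic ABC, and it is now also used with neural networks in place of linear regression \citep{Jiang17}.

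In practice its output is read as a full posterior, and so we need to know how much was given up by adopting the more modest aim. For an exponential family in its natural parameter nothing is lost, since the posterior mean is sufficient \citep{Jiang17}. If the model and prior are symmetric under a change of sign then everything is lost, since the posterior mean is zero \citep{HO22}. Between these extremes the usual justification is asymptotic normality: a normal posterior is determined by its mean if its variance is \citep{HO22,LF18a}. That argument is not available for priors with atoms, for sparsity priors, or for typical nonparametric priors. In such problems the posterior can be multimodal or singular, and it is far from clear that its mean should determine it.

This paper shows that, for smooth models, it does. The prior enters only through the accuracy with which the parameter can be estimated.

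\subsection{ABC Posteriors and Information Loss}\label{S:setup}

Let the parameter $\theta$ lie in a convex Borel set $\Theta\subset\R^p$, and let the prior $\pi$ be any distribution on $\Theta$ with a finite mean. The data $Y$ take values in a standard Borel space and have a positive density. We write $\ell(t)$ for the log-likelihood at $t$, and assume that it is jointly measurable in $(t,Y)$ and twice continuously differentiable in $t$ on a neighbourhood of $\Theta$. The symbol $\E_\theta$ denotes expectation for a fixed parameter value, and $\E$ also averages over the prior. The true posterior is $\pi_Y$, and its mean is $\mu=\E(\theta|Y)$.

A \emph{summary} $Z$ is a possibly random function of the data, so that $Z$ and $\theta$ are independent given $Y$. Let $\pi_Z$ be the distribution of $\theta$ given $Z$, and let $z=\E(\theta|Z)$ be its mean. Both $\mu$ and $z$ lie in $\Theta$ by convexity. We call an approximate posterior \emph{calibrated} if it equals $\pi_Z$ for some summary $Z$. This is the property that \citet{FP12} establish for noisy ABC, and it implies their definition in terms of individual events. For noisy ABC with statistic $S$ and bandwidth $h$ we have $Z=S(Y)+hX$, where $X$ is drawn from the kernel. The ideal form of semi-automatic ABC has $Z=\mu$.

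We measure the error of $\pi_Z$ by the expected Kullback--Leibler divergence and the expected total variation distance,
\[
I(Z)=\E\,\KL(\pi_Y\|\pi_Z),\qquad V(Z)=\E\,\TV(\pi_Y,\pi_Z).
\]
The first is the mutual information between $\theta$ and $Y$ given $Z$, and we call it the \emph{information loss}. Pinsker's inequality gives $V(Z)\le\{I(Z)/2\}^{1/2}$. When $V(Z)$ is small, every posterior probability is nearly correct for most data sets.

It will sometimes help to refine a summary on an event of small probability. As $\pi_Z=\E(\pi_Y|Z)$, convexity and the triangle inequality give $V(Z)\le2\,\E\,\TV(\pi_Y,q_Z)$ for any distribution $q_Z$ that depends only on $Z$. So if $Z'$ is a summary, $\ev$ is an event determined by $Z'$, and $Z'$ is a function of $Z$ on $\ev$, then
\begin{equation}\label{eq:refine}
V(Z)\le\left[2\,\E\{\one_\ev\,\KL(\pi_Y\|\pi_{Z'})\}\right]^{1/2}+2\Pr(\ev^c).
\end{equation}

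Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^p$, with dual norm $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. Bilinear forms carry the induced operator norm. The $L^q$ norm of a random vector $X$ is $(\E\|X\|^q)^{1/q}$. We measure the accuracy of $\pi_Z$ by
\[
\delta=(\E\|\mu-z\|^2)^{1/2}.
\]
If $\|u\|^2=u^TAu$, then $\delta^2$ is the amount by which the expected quadratic loss of $z$ exceeds the smallest possible value. This is the accuracy criterion of \citet{FP12}.

\subsection{Approach and Outline}

We do not approximate the posterior by a normal distribution. Instead we write the log-likelihood as a function of the parameter and the summary, plus a term that is linear in the parameter, plus a remainder. Calibration means that the first term causes no loss of information, and accuracy means that the second causes little. The work lies in controlling the remainder without any dependence on the dimension or on the shape of the prior.

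The closest earlier results concern a fixed dimension. Asymptotic sufficiency of efficient estimators is classical \citep{LeCam56,Michel78}, and \citet{Efron75} related the Fisher information lost by the maximum likelihood estimator to statistical curvature. For ABC, \citet{LF18a,LF18b} and \citet{Frazier18} derive normal limits, assuming a central limit theorem for the summary and a prior with a positive continuous density. Normal approximation of the posterior extends to $p^2=o(n)$ for sufficiently smooth priors \citep{Kats23}. \citet{HT18} and \citet{Bansal26} study the different question of how many bits a summary needs. We know of no earlier bound on the information lost by the posterior mean that holds for arbitrary priors, or that is free of the dimension.

Several of our tools are borrowed. Lemma~\ref{l:main} is a version of the Pythagorean identity for exponential families \citep{Csiszar75}. Expanding the likelihood of each half of the data about an estimate from the other half is used in the theory of asymptotic equivalence \citep{Nussbaum96,Reiss08} and in semiparametric estimation \citep{Schick86,Chern18}, where the rate $n^{-1/4}$ also arises. The construction behind Theorem~\ref{thm:general} was suggested by the multiscale arguments of \citet{FV19} for stable learning algorithms.

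Section~\ref{S:main} gives the main bound, treats general parameterisations, and shows that the results are sharp. Section~\ref{S:abc} considers ABC with an estimated summary and a positive bandwidth. Section~\ref{S:ex} gives examples, and Section~\ref{S:dis} describes what remains open. The longer proofs are in the appendices.

\section{Sufficiency of the Posterior Mean}\label{S:main}

We begin with an inequality that holds for any model and any summary. We then apply it to models with independent observations.

\subsection{A Bound on Information Loss}

Given $(Y,Z)$, the true parameter $\theta$ is a draw from $\pi_Y$. Let $\theta'$ be a draw from $\pi_Z$. The pairs $(\theta,Z)$ and $(\theta',Z)$ have the same distribution, and $\theta'$ is independent of $Y$ given $Z$. In the next result $c$, $T$, $B$ and $R$ may all depend on $(Y,Z)$, but $g$ may not depend on $Y$.

\begin{lem}\label{l:main}
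Let $\ev$ be an event determined by $Z$. Suppose that on $\ev$, for all $t\in\Theta$,
\begin{equation}\label{eq:decomp}
\ell(t)=c+g(t,Z)+T\cdot(t-z)+B(t)+R(t),
\end{equation}
where $R(\theta)$ is integrable, $\E e^{-R(\theta)}\le1$, and $\one_\ev T$ and $\theta-z$ are square integrable. Let $\beta$ be the sum of the $L^2$ norms of $\one_\ev B(\theta)$ and $\one_\ev B(\theta')$. Then
\[
\E\{\one_\ev\,\KL(\pi_Y\|\pi_Z)\}\le2\,\E R(\theta)+2\,\E\{\one_\ev\,T\cdot(\mu-z)\}+\beta^2.
\]
\end{lem}
{\bf Proof:} Assume $\beta<\infty$, and call the left-hand side $J$. Both $\pi_Y$ and $\pi_Z$ have positive densities with respect to $\pi$. Let $f=\log(d\pi_Y/d\pi_Z)$, so that $J=\E\{\one_\ev f(\theta)\}$. Put $W(t)=T\cdot(t-z)+B(t)$ and $F=f-W-R$. By (\ref{eq:decomp}), on $\ev$ we can write
\[
F(t)=F_1(t,Z)+F_2(Y,Z).
\]
Now $\E[\one_\ev\exp\{F(\theta')+W(\theta')\}]=\E[\one_\ev\exp\{-R(\theta)\}]$. Since $x\le e^x-1$, the positive part of $\one_\ev F(\theta')$ is integrable and
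\begin{equation}\label{eq:jensen}
\E[\one_\ev\{F(\theta')+W(\theta')\}]\le\E[\one_\ev\{e^{-R(\theta)}-1\}].
\end{equation}
Given $Z$, the two terms of $F(\theta')$ are independent, so on $\ev$ each has a conditionally integrable positive part. As $(\theta,Z)$ and $(\theta',Z)$ have the same distribution, it follows that $\E\{F(\theta)|Z\}=\E\{F(\theta')|Z\}$ on $\ev$. The negative part of $\one_\ev F(\theta)$ is integrable, because that of $f(\theta)$ is. Hence $\E\{\one_\ev F(\theta)\}$ and $\E\{\one_\ev F(\theta')\}$ are finite and equal. In particular $J$ is finite, and (\ref{eq:jensen}) gives
\[
J\le\E[\one_\ev\{R(\theta)+e^{-R(\theta)}-1\}]+\E[\one_\ev\{W(\theta)-W(\theta')\}].
\]
The first term is at most $\E R(\theta)$, because $x+e^{-x}-1\ge0$ and $\E e^{-R(\theta)}\le1$. The linear part of $W$ contributes $\E\{\one_\ev T\cdot(\mu-z)\}$ to the second.

For $B$, factorise the difference of two densities as $(\sqrt{p_1}-\sqrt{p_2})(\sqrt{p_1}+\sqrt{p_2})$, and recall that $\int(\sqrt{p_1}-\sqrt{p_2})^2\le\KL(p_1\|p_2)$. The Cauchy--Schwarz inequality then bounds the contribution of $B$ by $\beta J^{1/2}\le(J+\beta^2)/2$. Rearranging gives the result. \hfill$\Box$

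\medskip
The lemma places no restriction on $g$ or on the prior. When $z=\mu$ the linear term disappears, however large its coefficient may be.

\subsection{Models of Any Dimension}\label{S:anydim}

Suppose the data consist of two blocks that are independent given $\theta$, with log-likelihoods $\ell_1$ and $\ell_2$. Typically these are the two halves of a sample of size $n$. For $t,m\in\Theta$ define
\[
\rho_k(t,m)=\ell_k(t)-\ell_k(m)-\nabla\ell_k(m)\cdot(t-m),
\]
the error made by linearising $\ell_k$ at $m$. Also define
\[
D_k(t,m)=\E_t\rho_k(t,m),\quad G_k(t,m)=\E_t\nabla\ell_k(m),\quad H_k(t,m)=\E_t\nabla^2\ell_k(m),
\]
and $\bar\rho_k=\rho_k-D_k$. We assume that $G_k$ exists and that $\E_t\|\nabla^2\ell_k(m)\|$ is locally bounded in $m$. Our conditions are that, for finite constants $\kappa,\gamma,\sigma,\iota$, the following hold for $k=1,2$ and all $t,m,s\in\Theta$.

\begin{itemize}
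\item[(C1)] $\log\E_t\exp\{-2\bar\rho_k(t,m)\}\le2\kappa n\|t-m\|^4$.
\item[(C2)] There are bilinear forms $\Gamma_{k,s}(u)$, linear in $u$ and measurable in $s$, such that $\|\Gamma_{k,s}(u)\|\le\gamma n\|u\|$ and
\[
\|H_k(t,m)-H_k(s,m)-\Gamma_{k,s}(t-s)\|\le\kappa n\|t-s\|\,(\|t-s\|+\|m-s\|).
\]
\item[(C3)] $\E_t\|\nabla\ell_k(m)-G_k(t,m)\|_*^2\le\sigma^2n+\iota^2n^2\|t-m\|^2$, and\\ $\|G_k(t,m)-G_k(s,m)\|_*\le\iota n\|t-s\|$.
\end{itemize}

None of these involves the prior. Condition (C1) says that, in each fixed direction, the observed information fluctuates on the scale $n^{1/2}$. It does not ask for a bound that is uniform over directions. Condition (C2) is a Taylor expansion of the expected Hessian. In (C3), $\sigma^2$ is usually of order $p$, but the values of $\sigma$ and $\iota$ play no role when $z=\mu$.

Under the usual regularity conditions $\Gamma_{k,s}$ is the covariance between the Hessian and the score, which is the exponential connection of \citet{Amari85}. We call the parameterisation \emph{natural} if $\gamma=0$. This holds for generalised linear models with canonical link and for regression with symmetric errors (Section~\ref{S:ex}). Once their covariates are random, even the former are not exponential families of dimension $p$.

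\begin{theorem}\label{thm:main}
Assume (C1)--(C3). Take any prior and any summary $Z$. Let $m_1$ and $m_2$ be estimators with values in $\Theta$, where $m_1$ uses only the second block and $m_2$ only the first. Let $\eps_q$ be the largest of the $L^q$ norms of $\theta-m_1$, $\theta-m_2$ and $\theta-z$, and suppose $\eps_4<\infty$.
\begin{itemize}
\item[(i)] The information loss satisfies
\[
I(Z)\le816\,\kappa n\eps_4^4+256\,\gamma^2n^2\eps_6^6+4(\sigma n^{1/2}+2\iota n\eps_2)\,\delta .
\]
In particular, if $\gamma=0$ then $I(\mu)\le816\,\kappa n\eps_4^4$.
\item[(ii)] If $\Gamma_{1,s}=\Gamma_{2,s}$ for all $s$, as for identically distributed blocks, and $Z=(\mu,m_1+m_2)$, then $I(Z)\le816\,\kappa n\eps_4^4$ whatever the value of $\gamma$.
\end{itemize}
\end{theorem}
{\bf Proof:} We linearise each block at the estimate computed from the other block. A quartic penalty, which can be absorbed into $g$, makes the exponential moment condition of Lemma~\ref{l:main} hold. See Appendix A.

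\medskip
The estimators $m_k$ are arbitrary, and in part (i) they need never be computed. Since $\mu-m_1=\E(\theta-m_1|Y)$, the $L^q$ norm of $\theta-\mu$ is at most twice that of $\theta-m_1$. So for a natural parameterisation \emph{the posterior mean is asymptotically sufficient as soon as some estimator converges faster than $n^{-1/4}$}. For any other parameterisation, part (ii) gives the same conclusion with two statistics per parameter. The extra statistics can be obtained by running the regression of semi-automatic ABC on half data sets.

\subsection{Choice of Parameterisation}

If $\gamma>0$ and we use $\mu$ alone, Theorem~\ref{thm:main} requires an error of $o(n^{-1/3})$. The obstacle is a cubic term which involves $m_k-\mu$, a quantity that the summary does not record. We now show that this term can be cancelled.

Suppose the observations are independent and identically distributed given $\theta$, and use the Euclidean norm. Write $\ell_0,\rho_0,D_0,H_0$ for the quantities of Section~\ref{S:anydim} for a single observation. We need a small extension of (C1).

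\begin{itemize}
\item[(C4)] There is an $a_0>0$ such that, for all $t,m\in\Theta$ and $|a|\le a_0$, the variable $\xi=\rho_0(t,m)+\nabla^2\ell_0(m)[a,t-m]$ satisfies
\[
\log\E_t\exp\{-2(\xi-\E_t\xi)\}\le2\kappa|t-m|^2(|t-m|^2+|a|^2).
\]
\end{itemize}

Let $\mu_i$ be the posterior mean given the first $i$ observations, and let $M_i=\E|\theta-\mu_i|^2$. Let $V_n$ be the value of $V(\mu_n)$ when the data are the first $n$ observations.

\begin{theorem}\label{thm:general}
Assume (C4), and assume that $\ell_0$ satisfies (C2) with $n=1$. Take any prior, any $N\ge2$, and any $\eps\in(0,1]$ such that $\E|\theta-\mu_i|^4\le\eps^4$ for all $i\ge\lfloor N/2\rfloor$. Then
\[
\frac1N\sum_{n=N+1}^{2N}V_n\le C\left\{N\eps^4\log(e+N\eps^2)\right\}^{1/3},
\]
where $C$ depends only on $\kappa$, $\gamma$ and $a_0$. The same bound holds for an individual $V_n$, $N<n\le2N$, if $M_{i-1}-M_i\le c\,\eps^2/n$ for $\lfloor n/2\rfloor<i\le n$, with $C$ then depending also on $c$.
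\end{theorem}
{\bf Proof:} Each observation moves the posterior mean, and so adds to the cubic term. We cancel each addition in equal instalments over the remaining observations, using statistics that are linear in the parameter. The cost is controlled by the martingale property of $\mu_i$. See Appendix B.

\medskip
The condition on $\eps$ holds if some estimator based on $\lfloor N/2\rfloor$ observations has $L^4$ error at most $\eps/2$. Thus the threshold $n^{-1/4}$ applies, up to a logarithm, to every parameterisation satisfying these conditions. The only possible exceptions are a small fraction of sample sizes, each of which follows an abrupt drop in the Bayes risk.

\subsection{Sharpness of the Bounds}

The first and last terms of Theorem~\ref{thm:main}(i) cannot be improved, even for normal linear models. We use two examples.

In the first there are $p$ strata, each with an even number $r$ of observations, so that $n=pr$. An observation in stratum $j$ is a pair $(x,x\theta_j+e)$. Here $e$ is standard normal, and independently $x$ is $1$ or $\sqrt3$ with equal probability. The $\theta_j$ have independent standard normal priors. Each block contains half of each stratum, and $\|u\|^4=p^{-1}\sum_ju_j^4$.

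In the second there are $n$ independent $N(\theta,I_p)$ observations, and the norm is Euclidean. Under the prior the $\theta_j$ are independent, and equal $n^{-1/2}$ with probability $\alpha\le1/2$ and zero otherwise.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] The first example satisfies (C1)--(C3) with $\kappa=1/8$ and $\gamma=0$. For $Z=\mu$ we can take $n\eps_4^4\le12p^2/n$, and
\[
I(\mu)\ge\frac{p^2}{6144\,n},\qquad V(\mu)\ge1-\exp\left(-\frac{p^2}{12288\,n}\right).
\]
\item[(ii)] The second example satisfies (C1)--(C3) with $\kappa=\gamma=0$, $\sigma^2=p$ and $\iota=1$. If $Z$ is constant then $I(Z)\ge\sigma n^{1/2}\delta/56$.
\end{itemize}
\end{theorem}
{\bf Proof:} See Appendix C.

\medskip
In the first example $I(\mu)$ is therefore of exact order $p^2/n$, and $V(\mu)\to0$ if and only if $p^2/n\to0$. When $n^{1/2}\ll p\ll n$ the posterior mean is consistent, but the ABC posterior is almost singular with respect to the true one.

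The exponent $1/4$ is also sharp in Theorem~\ref{thm:general}. Take $N(\theta^2,1)$ observations, $\Theta=[-1,1]$, and a uniform prior on $\{-\eps,0,\eps\}$. The conditions hold by Section~\ref{S:gauss}. The posterior mean is zero, so $V_n$ is bounded away from zero once $n\eps^4\ge1$.

\section{Semi-automatic ABC}\label{S:abc}

In practice the posterior mean is estimated and the bandwidth is positive. The last term in Theorem~\ref{thm:main} accounts for both. For parametric models we can go further, and remove the assumptions of independence and of exponential moments. The resulting bound involves only the two criteria of \citet{FP12}.

Use the Euclidean norm, and let $H(t,m)=\E_t\nabla^2\ell(m)$. Assume that there is a constant $c$ such that the following hold for all $t,m,s\in\Theta$.
\begin{itemize}
\item[(P1)] $\E_t|\nabla\ell(t)|^2\le cn$, $\|H(t,m)\|\le cn$, $\|H(t,m)-H(s,m)\|\le cn|t-s|$, and
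\[
\E_t\sup_{m\in\Theta}\|\nabla^2\ell(m)-H(t,m)\|^6\le cn^3.
\]
\item[(P2)] Some estimator satisfies $\E_t|\hat\theta-t|^6\le cn^{-3}$.
\end{itemize}
For independent and identically distributed data, with $\Theta$ compact, these follow from classical conditions. It is enough that the model be identifiable, that its Fisher information be continuous and nonsingular, and that the first three derivatives of the log-density have an envelope with uniformly bounded sixth moment; see \citet[Section 2.14]{VW96} for (P1) and \citet{Birge06} for (P2).

\begin{theorem}\label{thm:param}
Assume (P1) and (P2). There is a constant $C$, depending only on $c$, such that for every prior $I(\mu)\le C/n$, and for every prior and every summary
\[
V(Z)\le C\{n^{-1/2}+(n\delta^2)^{1/4}\}.
\]
\end{theorem}
{\bf Proof:} See Appendix D.

\medskip
So any calibrated approximation whose excess quadratic loss is $o(1/n)$ converges to the true posterior. This holds however the approximation was constructed, and even if the prior changes with $n$.

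\begin{cor}\label{cor:abc}
Assume (P1) and (P2). Suppose ABC is run with a statistic $S$ satisfying $\E|S(Y)-\mu|^2\le\eta^2$, and a kernel that is uniform on a ball of radius $h$. For both noisy and standard ABC, the expected total variation distance between the ABC posterior and the true posterior is at most
\[
C\left[n^{-1/2}+\{n^{1/2}(\eta+h)\}^{1/2}\right],
\]
where $C$ depends only on $c$ and $p$.
\end{cor}
{\bf Proof:} For noisy ABC, $z=\E(\mu|Z)$ is the best predictor of $\mu$ given $Z$. Hence $\delta\le(\E|\mu-Z|^2)^{1/2}\le\eta+h$, and Theorem~\ref{thm:param} applies. Standard ABC is compared with noisy ABC in Appendix D. \hfill$\Box$

\medskip
For smooth priors, a bandwidth of $o(n^{-1/2})$ is already known to be necessary if ABC without regression adjustment is to recover the posterior \citep{Frazier18,LF18b}. The corollary shows that such a bandwidth suffices for every prior, provided the summary is estimated to the same order.

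\section{Examples}\label{S:ex}

We now verify the conditions for some standard models. In each case the prior is arbitrary, apart from its support.

\subsection{Regression with Random Covariates}

Suppose we observe independent pairs $(x_i,y_i)$. The distribution of $x_i\in\R^p$ does not depend on $\theta$, and $|t\cdot x_i|\le K$ for all $t\in\Theta$. Let $\|u\|^4=n^{-1}\sum_i\E(u\cdot x_i)^4$, which we assume is a norm. We consider two kinds of response:
\begin{itemize}
\item[(a)] a generalised linear model with canonical link, whose cumulant function has a bounded second derivative on $[-K,K]$;
\item[(b)] $y_i=\theta\cdot x_i+e_i$, where $e_i$ has finite Fisher information and an even log-density $\phi$, with $\phi''$ and $\phi''''$ bounded. This includes normal, logistic and Student errors.
\end{itemize}

In both cases observation $i$ contributes to $\rho_k(t,m)$ a term whose modulus is at most a constant times $\{(t-m)\cdot x_i\}^2\le4K^2$. A centred variable with $|X|\le L$ satisfies $\log\E e^{-2X}\le2e^{2L}\E X^2$, and (C1) follows.

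In case (a), $H_k(t,m)$ does not depend on $t$. In case (b) it is a sum of terms $\E[\chi\{(t-m)\cdot x_i\}x_ix_i^T]$, where $\chi(v)=\E\phi''(e_i+v)$. This function is even and has a bounded second derivative, so $|\chi(v)-\chi(v')|\le C|v-v'|\max(|v|,|v'|)$. H\"older's inequality now gives (C2) with $\gamma=0$.

Finally, $\|u\|^2\ge n^{-1}\sum_i\E(u\cdot x_i)^2$, which gives (C3) with $\sigma^2\le Cp$ and $\iota\le C$. All the constants $C$ and $\kappa$ depend only on $K$ and the response distribution. Thus $I(\mu)\le Cn\eps_4^4$.

\medskip
{\bf Sparse regression.} Take logistic regression, with $x_i$ uniform on $\{-1,1\}^p$ and $\Theta$ the $\ell_1$ ball of radius $K$. Then $\|\cdot\|$ and the Hellinger distance are both equivalent to the Euclidean distance, uniformly in $p$. The set of vectors with at most $s$ non-zero entries has metric dimension of order $s\log(ep/s)$. For a model of metric dimension $d$, \citet{Birge06} constructs an estimator whose Hellinger error has fourth moment $O(d^2/n^2)$. So for every prior on such vectors,
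\[
I(\mu)\le C\,\frac{s^2\log^2(ep/s)}{n}.
\]
This allows $p$ to be much larger than $n$, and it needs no assumption that the non-zero entries can be identified. When it is small, the posterior mean determines the posterior distribution over subsets of variables, as well as that of the coefficients.

\medskip
{\bf Nonparametric regression.} Let the errors be normal, and let $x_i$ contain $p$ basis functions evaluated at a uniform point of $[0,1]^d$. Let $\Theta$ be the set of coefficient vectors whose regression function lies in a fixed H\"older ball of smoothness $\nu$. The usual rate $n^{-\nu/(2\nu+d)}$ \citep{Stone82} is attained in fourth moment by a piecewise polynomial projection estimator, by Rosenthal's inequality. Projecting this estimator onto $\Theta$ at most doubles its error. So for every $p$ and every prior on $\Theta$,
\[
I(\mu)\le Cn^{-(2\nu-d)/(2\nu+d)}.
\]
This vanishes when $\nu>d/2$, the same boundary as for asymptotic equivalence with white noise \citep{BL96,Reiss08}.

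\subsection{Nonlinear Normal Models}\label{S:gauss}

Let the observations $y_i$ be independent $N(F(\theta),I)$ vectors, where the first three derivatives of $F$ are bounded in operator norm. Then
\[
H_0(t,m)-H_0(s,m)=\{F(t)-F(s)\}\cdot F''(m),
\]
so (C2) holds with $\Gamma_s(u)=\{F'(s)u\}\cdot F''(s)$. This is non-zero in general. The centred variable in (C4) is
\[
\{y-F(t)\}\cdot\{F(t)-F(m)-F'(m)(t-m)+F''(m)[a,t-m]\},
\]
which is normal with standard deviation at most $C|t-m|(|t-m|+|a|)$. Hence Theorem~\ref{thm:general} applies, with a constant that depends on neither the dimension of $\theta$ nor that of the data.

\subsection{Model Choice and Unidentified Parameters}

Suppose that the likelihood depends on a parameter $\psi$ only through $\theta=\theta(\psi)$, for some measurable map. The distribution of $\psi$ given $\theta$ is then unaffected by the data. So $I(Z)$ and $V(Z)$ are the same for $\psi$ as for $\theta$. The induced prior on $\theta$ may be highly singular, but our results allow this. It is enough that the model be smooth in $\theta$, and that we use $\E(\theta|Y)$ as the summary. This indicates how to deal with sign symmetries, namely by regressing on an identified function of the parameter.

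It also applies to model choice, where ABC can be unreliable because statistics that are sufficient within each model need not be sufficient across models \citep{Robert11}. Suppose that all the candidates are submodels of one model satisfying (P1) and (P2), and let $\psi$ include the model indicator. By Theorem~\ref{thm:param}, the posterior mean of the encompassing parameter gives all posterior model probabilities with expected error $O(n^{-1/2})$. This holds however many candidates there are, and however close they are to one another.

\section{Discussion}\label{S:dis}

Calibration and accuracy were introduced as a substitute for approximating the posterior. Our results show that in smooth models they imply it, provided the parameter can be estimated at a rate faster than $n^{-1/4}$. In this regime a summary trained by least squares, if trained accurately enough, leaves almost nothing to be gained by a criterion based on the whole posterior. Theorem~\ref{thm:sharp} shows that outside this regime the loss can be large, even when the posterior mean is consistent.

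The bounds are averages over the prior predictive distribution, as are the definitions of calibration and accuracy. They give no protection for data that conflict with the prior or the model. They also concern the target of ABC rather than its Monte Carlo cost. In high dimensions Theorem~\ref{thm:main} asks for $\delta=o\{(np)^{-1/2}\}$, and Theorem~\ref{thm:sharp}(ii) shows that this cannot be relaxed for general priors. Reaching such accuracy may take a great deal of simulation.

We have not been able to decide whether the exceptional sample sizes in Theorem~\ref{thm:general} really occur, or whether its logarithm is needed. Two further cases are not covered. One is dependent data in high dimensions, as Theorem~\ref{thm:main} needs two independent blocks. The other is models whose support depends on the parameter, such as the queueing example of \citet{FP12}.

\section*{Appendix}

We will use the following fact to justify taking expectations. If $X$ has mean zero and $\log\E e^{-2X}\le2v$, then Jensen's inequality gives
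\begin{equation}\label{eq:abs}
\E|X|=2\,\E X^-\le\log(1+e^{2v})\le2v+1.
\end{equation}

\subsection*{Appendix A: Proof of Theorem \ref{thm:main}}

We first find the effect of moving the centre of the expansion from $m$ to $z$. Fix $t,m,z\in\Theta$, and put $u=t-z$ and $v=m-z$. The derivative of $\rho_k(t,z+sv)$ with respect to the scalar $s$ is $-\nabla^2\ell_k(z+sv)[v,u-sv]$. Integrating, and taking expectations under $t$,
\[
D_k(t,m)-D_k(t,z)=-\int_0^1H_k(t,z+sv)[v,u-sv]\,ds.
\]
Use (C2) to replace $H_k(t,z+sv)$ by $H_k(z,z+sv)+\Gamma_{k,z}(u)$. Since
\[
\int_0^1H_k(z,z+sv)[v,u]\,ds=\{G_k(z,m)-G_k(z,z)\}\cdot u,
\]
we obtain
\begin{equation}\label{eq:move}
D_k(t,m)=D_k(t,z)+c_k-\{G_k(z,m)-G_k(z,z)\}\cdot u-\Gamma_{k,z}(u)[v,u-v/2]+e_k.
\end{equation}
Here $c_k$ does not depend on $t$, and
\[
|e_k|\le\kappa n\|u\|\|v\|(\|u\|+\|v\|)^2\le2\kappa n(\|u\|^4+\|v\|^4).
\]

Now take $m=m_k$ and $z=\E(\theta|Z)$, and write $v_k=m_k-z$. By definition
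\[
\ell_k(t)=\ell_k(m_k)+\nabla\ell_k(m_k)\cdot(u-v_k)+D_k(t,m_k)+\bar\rho_k(t,m_k).
\]
Substituting (\ref{eq:move}) gives a decomposition (\ref{eq:decomp}) on the whole sample space. Each of $T$, $B$, $R$ and $g$ is a sum over $k$, with terms
\begin{align*}
T_k&=\nabla\ell_k(m_k)-G_k(z,m_k),\\
B_k(t)&=-\Gamma_{k,z}(u)[v_k,u-v_k/2],\\
R_k(t)&=\bar\rho_k(t,m_k)+e_k+10\kappa n(\|u\|^4+\|v_k\|^4),\\
g_k(t,Z)&=D_k(t,z)+G_k(z,z)\cdot u-10\kappa n\|u\|^4.
\end{align*}
All remaining terms are free of $t$.

As $\|t-m_k\|^4\le8(\|u\|^4+\|v_k\|^4)$, we have
\[
R_k(t)\ge\bar\rho_k(t,m_k)+\kappa n\|t-m_k\|^4.
\]
Given $\theta$, the estimator $m_k$ is independent of block $k$. So (C1) gives $\E e^{-2R_k(\theta)}\le1$, and the Cauchy--Schwarz inequality gives $\E e^{-R(\theta)}\le1$. By the same independence and (\ref{eq:abs}), $\bar\rho_k(\theta,m_k)$ is integrable and has mean zero. The $L^q$ norm of $v_k$ is at most $2\eps_q$, and so
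\[
\E R(\theta)\le2\times12\kappa n(1+16)\eps_4^4=408\,\kappa n\eps_4^4.
\]

Next write
\[
T_k=\{\nabla\ell_k(m_k)-G_k(\theta,m_k)\}+\{G_k(\theta,m_k)-G_k(z,m_k)\}.
\]
By (C3) and independence, $(\E\|T_k\|_*^2)^{1/2}\le\sigma n^{1/2}+2\iota n\eps_2$. Hence
\[
\E\{T\cdot(\mu-z)\}\le2(\sigma n^{1/2}+2\iota n\eps_2)\delta.
\]

Finally, $|B_k(t)|\le\gamma n\|u\|\|v_k\|(\|u\|+\|v_k\|/2)$, and $\theta'-z$ has the same distribution as $\theta-z$. By H\"older's inequality both $B_k(\theta)$ and $B_k(\theta')$ have $L^2$ norm at most $4\gamma n\eps_6^3$. Thus $\beta\le16\gamma n\eps_6^3$, and Lemma~\ref{l:main} gives (i).

For (ii) we have $z=\mu$, so $\delta=0$. Writing $\Gamma_z$ for the common value of $\Gamma_{k,z}$,
\[
B(t)=-\Gamma_z(u)[v_1+v_2,u]+\tfrac12\Gamma_z(u)[v_1,v_1]+\tfrac12\Gamma_z(u)[v_2,v_2].
\]
The first term is a function of $(t,Z)$, and can be moved into $g$. The others are linear in $u$, with square integrable coefficients, and can be moved into $T$. So Lemma~\ref{l:main} applies with $\beta=0$. \hfill$\Box$

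\subsection*{Appendix B: Proof of Theorem \ref{thm:general}}

Fix $n$ with $N<n\le2N$, and let $z=\mu_n$. Put $b=\lceil\eps^{-2}\rceil\le2\eps^{-2}$, and define
\[
\Lambda_n=n^2\sum_{\lfloor n/2\rfloor<i\le n}\frac{M_{i-1}-M_i}{\max(n-i,b)},\qquad\Delta_n=n\eps^4+\eps^2\Lambda_n.
\]
We will show that
\begin{equation}\label{eq:eachn}
V_n\le C\Delta_n^{1/3}.
\end{equation}
We may assume that $\Delta_n\le1$. Put $\tau=\Delta_n^{2/3}\ge\Delta_n$ and $A=\tau/\eps^2$.

\medskip
{\bf The instalments.} Split the data into blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The following construction is carried out once for each block.

Let $k$ be the size of the block, and relabel the observations so that this block comes last. This changes neither $z$ nor the numbers $M_i$. In the new order let $m=\mu_{n-k}$ and $d_i=\mu_i-\mu_{i-1}$. Under the joint distribution of parameter and data, the $d_i$ are martingale differences with $\E|d_i|^2=M_{i-1}-M_i$. Let $i_0=\max(n-k,n-b)$, and for $n-k<j\le n$ define
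\[
a_j=-k\sum_{n-k<i\le\min(j-1,i_0)}\frac{d_i}{n-i}.
\]
Then $a_j$ depends only on the observations before $j$. Each $d_i$ with $n-k<i\le i_0$ appears in exactly $n-i$ of the $a_j$. Hence
\[
\sum_ja_j=kv',\qquad\mbox{where }v'=m-\mu_{i_0}.
\]
Put $v=m-z$ and $w=v'-v=\sum_{i_0<i\le n}d_i$. Orthogonality of the $d_i$, and Doob's inequality for the martingale $(a_j)$, give
\begin{equation}\label{eq:three}
\E\sum_j|a_j|^2\le\Lambda_n,\qquad\Pr(\max_j|a_j|>a_0)\le\frac{\Lambda_n}{ba_0^2},\qquad k^2\E|w|^2\le b\Lambda_n.
\end{equation}
Let $\ev_0$ be the event that, for both blocks,
\[
\max_j|a_j|\le a_0,\qquad\sum_j|a_j|^2\le A,\qquad k|w|\le\tau^{1/2}\eps^{-2}.
\]
By (\ref{eq:three}) and Markov's inequality,
\[
\Pr(\ev_0^c)\le2\left(\Delta_n/a_0^2+3\Delta_n/\tau\right)\le C\Delta_n^{1/3}.
\]
Set $\tilde a_j=a_j$ if $|a_j|\le a_0$ and $\sum_{l\le j}|a_l|^2\le A$, and set $\tilde a_j=0$ otherwise. Then $\tilde a_j$ still depends only on earlier observations. We always have $\sum_j|\tilde a_j|^2\le A$, and on $\ev_0$ we have $\tilde a_j=a_j$.

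\medskip
{\bf The decomposition.} Let $\bar\xi_j(t)$ be the variable $\xi-\E_t\xi$ of (C4) for observation $j$, evaluated at $m$ and $a=\tilde a_j$. Put $u=t-z$ and $U=|u|^4+|v|^4+|v'|^4$. We write $\equiv$ for equality up to an affine function of $t$ whose coefficients depend on the data.

The terms $\nabla^2\ell_0(m)[a_j,t-m]$ are affine in $t$, so we may add them freely. On $\ev_0$ the log-likelihood of the block is therefore
\[
\equiv kD_0(t,m)+kH_0(t,m)[v',u-v]+\sum_j\bar\xi_j(t).
\]
By (\ref{eq:move}) and (C2) respectively,
\begin{align*}
D_0(t,m)&\equiv D_0(t,z)-\Gamma_z(u)[v,u]+e,&|e|&\le2\kappa U,\\
H_0(t,m)[v',u-v]&\equiv\Gamma_z(u)[v',u]+e',&|e'|&\le4\kappa U.
\end{align*}
The two cubic terms cancel, apart from $\Gamma_z(u)[w,u]$. So on $\ev_0$ we have a decomposition (\ref{eq:decomp}) in which $B$ and $R$ are the sums over the two blocks of
\begin{align*}
B_*(t)&=k\Gamma_z(u)[w,u],\\
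R_*(t)&=\sum_j\bar\xi_j(t)+k(e+e')+14\kappa kU+2\kappa A(|u|^2+|v|^2).
\end{align*}
The last two terms of $R_*$ are each a function of $(t,z)$ plus a function of the data, so they can be offset in $g$ and $c$.

On the whole sample space,
\[
R_*(t)\ge\sum_j\left\{\bar\xi_j(t)+\kappa|t-m|^2(|t-m|^2+|\tilde a_j|^2)\right\}.
\]
Condition on $\theta$, and apply (C4) to the observations of the block one at a time, starting with the last. This gives $\E e^{-2R_*(\theta)}\le1$, and the Cauchy--Schwarz inequality gives $\E e^{-R(\theta)}\le1$.

Each $\bar\xi_j(\theta)$ is integrable, by (\ref{eq:abs}), and has mean zero. At $t=\theta$ we have $\E U\le33\eps^4$ and $\E(|u|^2+|v|^2)\le5\eps^2$. Hence
\[
\E R(\theta)\le660\kappa n\eps^4+20\kappa\tau\le680\kappa\tau.
\]

For $L>0$ let $\ev=\ev_0\cap\{|T|\le L\}$, and let $Z=(\mu_n,\one_\ev)$. The posterior mean given $Z$ is still $\mu_n$, so the linear term in Lemma~\ref{l:main} vanishes. On $\ev$ we have $|B(t)|\le2\gamma\tau^{1/2}\eps^{-2}|u|^2$, so that $\beta\le4\gamma\tau^{1/2}$. The lemma gives $\E\{\one_\ev\KL(\pi_Y\|\pi_Z)\}\le C\tau$. Applying (\ref{eq:refine}) and letting $L\to\infty$ proves (\ref{eq:eachn}).

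\medskip
{\bf Averaging over $n$.} We have
\[
\sum_{l=0}^N\frac1{\max(l,b)}\le2+\log_+(N\eps^2),\qquad\sum_{i>\lfloor N/2\rfloor}(M_{i-1}-M_i)\le\eps^2.
\]
Exchanging the order of summation,
\[
\frac1N\sum_{n=N+1}^{2N}\Lambda_n\le4N\eps^2\{2+\log_+(N\eps^2)\}.
\]
The first claim now follows from (\ref{eq:eachn}) and the concavity of the cube root. If $M_{i-1}-M_i\le c\,\eps^2/n$ then $\Lambda_n\le cn\eps^2\{2+\log_+(N\eps^2)\}$, which gives the second. \hfill$\Box$

\subsection*{Appendix C: Proof of Theorem \ref{thm:sharp}}

(i) With $u=t-m$ we have $-2\bar\rho_k(t,m)=\sum_j\sum_i(x_{ij}^2-2)u_j^2$, where each stratum contributes $r/2$ terms. The $x_{ij}^2-2$ are independent random signs, so the logarithm in (C1) is at most $(r/4)\sum_ju_j^4=n\|u\|^4/4$. The Hessian has constant expectation, which gives (C2) with $\gamma=0$. The score is affine in $m$, with square integrable coefficients, and (C3) holds with finite constants.

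The posteriors of the $\theta_j$ are independent normals with precisions $\omega_j=1+\sum_ix_{ij}^2$. Taking $m_k$ to be the posterior mean given the other block, we get $\eps_4^4\le3(r/2)^{-2}=12p^2/n^2$.

Now consider one stratum, and drop the index $j$. Write $\omega=1+2r+r^{1/2}\zeta$, where $\zeta$ has mean zero and variance one, and note that $r+1\le\omega\le4r$. Given $\zeta$, the posterior mean $\mu$ is normal with mean zero and variance $1-1/\omega\in[1/2,1]$. Its density is therefore at least $2^{-1/2}$ times the $N(0,1/2)$ density. It follows that $\E\{\zeta-f(\mu)\}^2\ge2^{-1/2}$ for every function $f$, and so $\E\,\mathrm{Var}(\zeta|\mu)\ge2^{-1/2}$.

Let $P$ and $P'$ be the distributions of $(\theta,Y)$ and $(\theta',Y)$ for this stratum, and consider the test function $\Psi(t,Y)=r\zeta(t-\mu)^2$. If $(\tilde\zeta,\tilde\omega)$ is an independent copy of $(\zeta,\omega)$ given $\mu$, then
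\[
\E_{P'}\Psi-\E_P\Psi=-r\,\E\,\mathrm{Cov}(\zeta,1/\omega\,|\,\mu)=\frac{r^{3/2}}2\,\E\frac{(\zeta-\tilde\zeta)^2}{\omega\tilde\omega}\ge\frac1{16(2r)^{1/2}}.
\]
Under both distributions $\E\Psi^2\le3$. Let $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. As in Lemma~\ref{l:main}, the difference of means is at most $2\sqrt3\,\mathsf h$, and so $\mathsf h^2\ge1/(6144r)$.

For the full data both distributions are products over the strata. Hence $I(\mu)\ge p\mathsf h^2$ and $V(\mu)\ge1-(1-\mathsf h^2/2)^p$. As $p/r=p^2/n$, this proves (i).

\medskip
(ii) The Hessian is constant and the score has variance at most $n$ in each coordinate, which gives the conditions. For one coordinate, let $L$ be the likelihood ratio of the value $n^{-1/2}$ against zero. This is the likelihood ratio of $N(1,1)$ against $N(0,1)$. The posterior probability of $n^{-1/2}$ is $\alpha L/(1-\alpha+\alpha L)$, which differs from $\alpha$ by at most $\alpha|L-1|$. The mean of $(L-1)^2$ is $e-1$ under one parameter value and $e^3-2e+1<16$ under the other. So $\delta\le4\alpha(p/n)^{1/2}$.

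Let $v_0>0.38$ be the total variation distance between $N(0,1)$ and $N(1,1)$. By Pinsker's inequality, the mutual information between each coordinate and the data is at least $2\alpha(1-\alpha)^2v_0^2\ge\alpha/14$. Thus $I(Z)\ge p\alpha/14\ge(np)^{1/2}\delta/56$. \hfill$\Box$

\subsection*{Appendix D: Proofs of Theorem \ref{thm:param} and Corollary \ref{cor:abc}}

By (P2), $\theta-\mu$ has $L^6$ norm at most $Cn^{-1/2}$. First consider a summary for which $\theta-z$ also has $L^6$ norm at most $Cn^{-1/2}$. With $u=t-z$, Taylor's theorem gives (\ref{eq:decomp}) with $R=0$, $T=\nabla\ell(z)$,
\[
g(t,Z)=\int_0^1(1-s)H(z,z+su)[u,u]\,ds,
\]
and $|B(t)|\le\Xi|u|^2/2$, where $\Xi=\sup_m\|\nabla^2\ell(m)-H(z,m)\|$. Let $\Xi_0$ be the same supremum with $\theta$ in place of $z$. By (P1),
\[
\Xi\le\Xi_0+cn|\theta-z|,\qquad|T|\le|\nabla\ell(\theta)|+(\Xi_0+cn)|\theta-z|.
\]
So the $L^6$ norm of $\Xi$ and the $L^2$ norm of $T$ are at most $Cn^{1/2}$. H\"older's inequality gives $\beta\le Cn^{-1/2}$, and Lemma~\ref{l:main} gives
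\begin{equation}\label{eq:fixed}
I(Z)\le C(n^{-1}+n^{1/2}\delta).
\end{equation}
Taking $Z=\mu$ proves the first claim.

For a general summary let $\ev=\{|\mu-z|\le n^{-1/2}\}$, so that $\Pr(\ev^c)\le n\delta^2$. Put $Z'=(Z,\one_\ev,\mu\one_{\ev^c})$ and $z'=\E(\mu|Z')$. The vector that equals $z$ on $\ev$ and $\mu$ otherwise is a function of $Z'$, and is always within $n^{-1/2}$ of $\mu$. Hence $|\mu-z'|\le2n^{-1/2}$. Also $\E|\mu-z'|^2\le\delta^2$, as $Z'$ determines $Z$. So (\ref{eq:fixed}) holds for $Z'$, and (\ref{eq:refine}) gives
\[
V(Z)\le C(n^{-1}+n^{1/2}\delta)^{1/2}+2n\delta^2.
\]
Since $V(Z)\le1$, the second claim follows. \hfill$\Box$

\medskip
It remains to treat standard ABC. Let $Z$ be the noisy ABC summary with radius $2h$, and put $\Phi(y)=\E\{\TV(\pi_Y,\pi_Z)|Y=y\}$. This is the average of $\TV(\pi_y,\pi_{Z=s})$ over $s$ in the ball of radius $2h$ about $S(y)$. Suppose $|S(y)-S(y')|\le h$. The ball of radius $h$ about $S(y)$ then lies inside the corresponding balls for both $y$ and $y'$. Averaging the triangle inequality over it gives
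\[
\TV(\pi_y,\pi_{y'})\le2^p\{\Phi(y)+\Phi(y')\}.
\]
The standard ABC posterior for data $Y$ is the mean of $\pi_{Y'}$, where $Y'$ is a prior predictive draw conditioned on $|S(Y')-S(Y)|\le h$. Its expected error is therefore at most $2^p\{\E\Phi(Y)+\E\Phi(Y')\}$.

We bound the last term by a covering argument in the style of \citet{Stone77}. Let $Q$ be the distribution of $S(Y)$, and let $\mathcal B(s)$ be the ball of radius $h$ about $s$. The marginal density of $Y'$ relative to that of $Y$ is
\[
\int_{\mathcal B(S(y'))}\frac{Q(ds)}{Q\{\mathcal B(s)\}}.
\]
The domain of integration can be covered by $5^p$ balls of radius $h/2$. Each of these is contained in $\mathcal B(s)$ for all of its points $s$, and so contributes at most one to the integral. Thus $\E\Phi(Y')\le5^p\E\Phi(Y)$, and the error of standard ABC is at most $2^p(1+5^p)V(Z)$. Theorem~\ref{thm:param}, with $\delta\le\eta+2h$, completes the proof. \hfill$\Box$

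\end{document}
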